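# The Optimal Approximation Guarantee for Maximizing the Diversity of Exposure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matakos, Aslay, Galbrun and Gionis asked how to recommend a few articles to a few users so that, once the articles have spread, a network is exposed to diverse viewpoints. They gave a $(1/2-\epsilon)$-approximation, and general submodular methods give $1-1/e-\epsilon$. We determine the exact approximability of their problem. It depends on the population only through the mean squared user leaning $\rho\in[0,1]$. The optimal ratio is $1-\frac{1+\rho}{(3-\rho)e}$ for $\rho\ge0.076$ and rises to $0.876\ldots$ at $\rho=0$. It exceeds $1-1/e$ unless every user holds an extreme view. For minimizing the lack of diversity, the optimal factor is $\frac{e+1}{e-1}\approx2.164$ for every population. Both results follow from one approximation curve, which we show is NP-hard to improve at any point. A single algorithm attains the whole curve. It stores no samples, and for a fixed number of articles it runs in nearly linear time for every budget.

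## 1 Introduction

Much of the news that people read reaches them through their social contacts, and these contacts tend to share their views. A platform can counter the resulting filter bubbles by recommending articles. Since attention is scarce, it must choose a small number of recommendations that both travel far and add new viewpoints.

Matakos et al. [1] formalized this task. Users and articles have *leanings* in $[-1,1]$, and articles spread by independent cascades. Each user is penalized by the sum of the squared gaps between the leanings that the user encounters. The resulting score $F$ lies between $0$ and the number $n$ of users. The main theorem of [1] is a $(1/2-\epsilon)$-approximation, and a better guarantee is posed there as an open problem.

Since $F$ is monotone and submodular and the constraints form a matroid, general methods [2], [3] give an assignment $A$ with
$$F(A)-F(\emptyset)\ \ge\ (1-1/e-\epsilon)\,(\mathrm{OPT}-F(\emptyset)). \tag{1}$$
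To our knowledge this is the best existing guarantee. If $\rho$ is the mean squared user leaning, then $F(\emptyset)=n(1-\rho)/2$, and (1) yields the ratio $1-\frac{1+\rho}{2e}-\epsilon$. It yields no constant factor for the *deficit* $n-F(A)$, which is the total penalty.

In this paper we go beyond (1) by using the geometry of the score. When a user misses one article, articles with nearby leanings make up for part of the loss. We compute exactly how much they make up in the worst case. Our contributions are as follows.

- We obtain the ratio $\alpha(\rho)-\epsilon$, where $\alpha(\rho)=1-\frac{1+\rho}{(3-\rho)e}$ for $\rho\ge\frac{3-e}{1+e}$, and $\alpha(\rho)$ solves an explicit quadratic equation for smaller $\rho$. This beats the ratio implied by (1) for every $\rho<1$.
- We approximate the minimum deficit within $\frac{e+1}{e-1}+\epsilon$. For example, if $\rho=1$ and $\mathrm{OPT}=0.95n$, we guarantee a score of $0.89n$, while (1) guarantees about $0.60n$.
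- We determine the best achievable score as a function of $\mathrm{OPT}$, and prove matching NP-hardness. In particular, both constants above are optimal. The algorithm is also optimal for each fixed population and pool of articles.
- With $m$ edges, $h$ articles and budget $k$, the score guarantees are reached in time $\tilde O(h(n+m)\epsilon^{-3}+kh^2\epsilon^{-4})$. The sampling in [1] can take time of order $kh(n+m)\epsilon^{-2}$.

When even the optimum cannot halve the initial deficit, our curve coincides with (1). Our hardness result shows that this is unavoidable.

## 2 Related work

**Diversity of exposure.** The model, its submodularity, its matroid structure and the reverse co-exposure sets that we refine are due to [1]. Balancing exposure between campaigns [4] is a related problem with a different objective.

**Influence maximization.** The cascade formulation is due to Kempe et al. [5], and reverse sampling to Borgs et al. [6]. Huang et al. [7] reach $1-1/e-\epsilon$ under a matroid constraint with reverse sampling. For a cardinality constraint, Seddighin [8] and Zhang [9] recently removed the factor $k$ from the running time. We use a fractional version of Zhang's degree-weighted reserved seeds. Stopping a search at reserved seeds and skipping dead edges appear in Guo et al. [10]. Our stopping rules follow Dagum et al. [11].

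**Coverage beyond $1-1/e$.** The closest results in spirit are those of Barman et al. [12], [13] and Dudycz et al. [14]. They show that a Poisson ratio is the approximation threshold when the reward is a concave function of the *number* of times an element is covered. Here the reward depends on *which* articles arrive. The worst case is then a nonconcave quadratic program of unbounded dimension, and the reduction must handle articles of unequal value.

We use the Poisson relaxation of Dughmi et al. [15], dependent rounding [16], [17], and a standard potential argument for multiplicative updates [18]. Karimi et al. [19] earlier applied stochastic ascent to a concave relaxation of coverage, obtaining $1-1/e$.

## 3 Problem definition

**Notation.** We are given a simple directed graph $G=(V,E)$ with $n$ users and $m$ edges, a set $H$ of $h$ items, probabilities $p^i_{uv}$, and leanings $\ell:V\cup H\to[-1,1]$. Let $\mathcal E=V\times H$, $N=nh$ and $\rho=\frac1n\sum_v\ell(v)^2$. For a vector $x$ we write $x(S)=\sum_{\sigma\in S}x_\sigma$. Throughout,
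$$q=\frac1e,\qquad \kappa=\frac{1+q}{1-q}=\frac{e+1}{e-1}.$$

**Cascade model.** In a random *possible world*, each edge $(u,v)$ is live for item $i$ with probability $p^i_{uv}$, independently over edges and items. For an assignment $A\subseteq\mathcal E$, let $I_v(A)$ be the set of items $i$ for which some $(u,i)\in A$ has a path to $v$ that is live for $i$. Paths of length zero count.

**Quantifying diversity.** A user leaning $a$ and the leanings of a set $I$ of items cut $[-1,1]$ into gaps. Let $g_a(I)$ be the sum of their squared lengths, and let $f_a(I)=1-g_a(I)/4$. The expected score and the deficit are
$$F(A)=\sum_{v\in V}\mathbb E\,f_{\ell(v)}(I_v(A)),\qquad D(A)=n-F(A).$$

**Problem 1** (Diversity Exposure Maximization [1]). *Given positive integers $k\le N$ and $k_u$ for $u\in V$, maximize $F(A)$ over the assignments with at most $k$ pairs in total and at most $k_u$ pairs for each user $u$.*

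Let $A^*$ be optimal, and put $\mathrm{OPT}=F(A^*)$, $D^*=D(A^*)$ and $D_0=D(\emptyset)=n(1+\rho)/2$.

**Conventions.** A *population* is a finitely supported distribution on $[-1,1]$ with rational points and weights. An instance has population $\pi$ if its user leanings are distributed exactly as $\pi$. Populations are needed only to state optimality, and the algorithm accepts any instance. Running times charge unit cost for real arithmetic, $\exp$, $\ln$ and uniform random numbers; Section 5.4 comments on bit complexity.

## 4 Theoretical analysis

### 4.1 Random intervals

Let $J$ be the closed interval between two independent uniform points of $[-1,1]$, and let $I_J=\{i\in I:\ell(i)\in J\}$. Both points fall in a given gap of length $s$ with probability $s^2/4$. Hence
$$1-f_a(I)=\Pr[\,a\notin J,\ I_J=\emptyset\,]. \tag{2}$$

*Thinning* a set of items means deleting each item independently with probability $q$. Let $\tilde f_a(I)$ be the expected value of $f_a$ on the thinned set. By (2),
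$$1-\tilde f_a(I)=\mathbb E\big[\mathbf 1\{a\notin J\}\,q^{|I_J|}\big]. \tag{3}$$
Define $\tilde F(A)=\sum_v\mathbb E\,\tilde f_{\ell(v)}(I_v(A))$. We will show that $\tilde F(A^*)$ can be reached efficiently, and that in the worst case nothing more can.

### 4.2 The cost of thinning

Let $Q_d$ be the $d\times d$ matrix with entries $q^{|j-l|}$. A *gap vector* is a nonnegative vector $r$, of any dimension $d$, whose entries sum to $1$. Write $Q(r)=r^\top Q_dr$. For $\alpha\ge0$ and $\mu>0$ define
$$M(\alpha)=\sup_r\big(Q(r)-\alpha\|r\|_2^2\big),\qquad \psi(\mu)=\inf_{\alpha\ge0}\big(\alpha\mu+M(\alpha)\big).$$

**Lemma 1.** *For every assignment $A$ and every $\alpha\ge0$, we have $n-\tilde F(A)\le\alpha D(A)+M(\alpha)D_0$.*

*Proof.* Fix $a$ and $I$. The point $a$ splits $[-1,1]$ into two sides, of lengths $1+a$ and $1-a$. The items cut these sides in proportions given by gap vectors $r_+$ and $r_-$, where coinciding leanings produce zero entries. Points in gaps $j$ and $l$ of the same side are separated by $|j-l|$ items. So (2) and (3) give
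$$1-f_a(I)=\sum_\pm\frac{(1\pm a)^2}{4}\|r_\pm\|_2^2,\qquad 1-\tilde f_a(I)=\sum_\pm\frac{(1\pm a)^2}{4}Q(r_\pm). \tag{4}$$
Thus $1-\tilde f_a(I)\le\alpha(1-f_a(I))+M(\alpha)(1+a^2)/2$. Take expectations and sum over the users. ∎

We next compute $M$. Let $\lambda_1=0$, and for $d\ge2$ let $\lambda_d$ be the second largest eigenvalue of $Q_d$.

**Lemma 2.** *The sequence $\lambda_d$ is nondecreasing and tends to $\kappa$. The function $M$ is continuous and vanishes on $[\kappa,\infty)$. For $\alpha<\kappa$ the supremum defining it is attained, and*
$$M(\alpha)=\frac{1}{\mathbf 1^\top(Q_d-\alpha\,\mathrm{Id})^{-1}\mathbf 1}\qquad\text{if }\lambda_d<\alpha<\lambda_{d+1}.$$
*In particular,*
$$M(1-\xi)=\begin{cases}\xi,& q\le\xi\le1,\\[2pt] (\xi+q)/2,& q^2\le\xi\le q,\\[2pt] \dfrac{2q^2-q^2\xi-\xi^2}{4q-q^2-3\xi},&0\le\xi\le q^2.\end{cases} \tag{5}$$

*Proof.* Monotonicity of $\lambda_d$ follows from eigenvalue interlacing. The row sums of $Q_d$, and hence its eigenvalues, are below $\kappa$. Also $\mathbf 1^\top Q_d\mathbf 1=\kappa d-O(1)$. On the plane of vectors that are constant on each half of the indices, the Rayleigh quotient of $Q_{2d}$ is therefore $\kappa-O(1/d)$. So $\lambda_d\to\kappa$.

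The eigenvalue bound and the uniform gap vectors show that $M=0$ on $[\kappa,\infty)$ and $M>0$ on $[0,\kappa)$. Moreover, $M$ is $1$-Lipschitz.

Fix $\alpha<\kappa$. Deleting a zero entry of $r$ preserves $\|r\|_2$ and does not decrease $Q(r)$. So among the gap vectors of dimension at most $d'$ there is a maximizer with positive entries, say of dimension $d$. By the second-order condition, $Q_d-\alpha\,\mathrm{Id}$ is negative semidefinite on $\mathbf 1^\perp$. The Courant–Fischer theorem gives $\lambda_d\le\alpha$, which bounds $d$ independently of $d'$. Hence the supremum is attained by such a vector $r$, and the first-order condition reads
$$(Q_d-\alpha\,\mathrm{Id})\,r=M(\alpha)\mathbf 1. \tag{6}$$

Now let $B=Q_{d+1}-\alpha\,\mathrm{Id}$, and consider the two shifts $r'=(r,0)$ and $r''=(0,r)$. Both have value $M(\alpha)$ under the quadratic form of $B$. The first $d$ entries of $Br'$ are positive by (6), and the last is a sum of positive terms. So $r''^\top Br'>0$. Since $(r'+r'')/2$ is a gap vector, maximality gives $r''^\top Br'\le M(\alpha)$. Hence $B$ is positive semidefinite on the plane spanned by $r'$ and $r''$, and so $\lambda_{d+1}\ge\alpha$.

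We have shown that $\lambda_d\le\alpha\le\lambda_{d+1}$. If $\alpha$ is not a term of the sequence, this determines $d$. The matrix in (6) then has one positive eigenvalue, because $M(\alpha)>0$, and its other eigenvalues are negative. Inverting it and using $\mathbf 1^\top r=1$ proves the formula.

Finally, $\lambda_2=1-q$. The vector $(1,0,-1)$ is an eigenvector of $Q_3$ with eigenvalue $1-q^2$, which by interlacing is $\lambda_3$. The vectors $(1,1,1,1)$ and $(1,1,-1,-1)$ are orthogonal and $Q_4$-orthogonal. Their Rayleigh quotients exceed $1$, since $q>2q^2+q^3$, so $\lambda_4>1$. Evaluating the formula for $d=1,2,3$ gives (5). ∎

The next lemma shows that optimizing over $\alpha$ in Lemma 1 loses nothing.

**Lemma 3.** *The value $\psi(\mu)$ is the supremum of $\mathbb E\,Q(r)$ over finitely supported distributions of gap vectors with $\mathbb E\|r\|_2^2\le\mu$. The function $\psi$ is concave, nondecreasing and continuous.*

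*Proof.* Call the supremum $\hat\psi(\mu)$. The definition of $M$ gives $\hat\psi\le\psi$. The function $\hat\psi$ is finite, nondecreasing and concave on $(0,\infty)$. It is therefore continuous and has a supergradient $\alpha\ge0$ at $\mu$. Every gap vector satisfies
$$Q(r)\le\hat\psi(\|r\|_2^2)\le\hat\psi(\mu)+\alpha(\|r\|_2^2-\mu).$$
Thus $\alpha\mu+M(\alpha)\le\hat\psi(\mu)$. ∎

To compare with earlier work, put $\mu=D^*/D_0$. Up to $\epsilon$, guarantee (1) says that $D(A)/D_0\le q+(1-q)\mu$. For $\mu\in[1/2,1]$ this bound equals $\psi(\mu)$: take $\alpha=1-q$, and mix the gap vectors $(1)$ and $(\frac12,\frac12)$. For $\mu<1/2$ the value $\psi(\mu)$ is strictly smaller, since $\alpha=1-q^2$ and $\alpha=\kappa$ give
$$\psi(\mu)\le\min\big\{q+(1-q)\mu-(q-q^2)(\tfrac12-\mu),\ \kappa\mu\big\}.$$

We now define the approximation ratio. Let $\rho_0=\frac{3-e}{1+e}\approx0.0758$, and put $\alpha(\rho)=1-\xi$, where $\xi$ is chosen as follows.

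- For $\rho\ge\rho_0$, let $\xi=q(1+\rho)/(3-\rho)$. This lies in $[q^2,q]$.
- For $\rho<\rho_0$, let $\xi$ be the smaller root of $(5-\rho)\xi^2-\big(8q-(1-\rho)q^2\big)\xi+2(1+\rho)q^2$.

In the second case the quadratic is positive at $0$. At $q^2$ it equals $2q^2(1-q)\big(1+\rho-(3-\rho)q\big)<0$, so $\xi\in(0,q^2)$. In both cases (5) gives
$$M(\alpha(\rho))\,D_0=(1-\alpha(\rho))\,n. \tag{7}$$

### 4.3 Hardness and approximation

We use Feige's theorem [20] in the form proved by Ezra, Feldman and Schlesinger.

**Lemma 4** ([21, Proposition 3.2]). *Fix $b_0>1$ and $\eta\in(0,1/e)$. Given a family $\mathcal S$ of subsets of a finite set $U$ and an integer $k_0$, it is NP-hard to distinguish between the following cases.*

- *Yes: some $k_0$ sets cover $U$.*
- *No: for every $s\le b_0k_0$, any $s$ sets cover at most a fraction $1-e^{-s/k_0}+\eta$ of $U$.*

We take $b_0\ge\ln(1/\eta)$, so that the bound in the No case holds for all $s$.

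**Theorem 1.** *Fix $\epsilon>0$ and a pool $H$ with rational leanings. Fix finitely many types $\tau=(a_\tau,I_\tau)$, with $a_\tau\in[-1,1]$ rational and $I_\tau\subseteq H$, and rational probabilities $\pi_\tau$. It is NP-hard to distinguish*
$$\frac{\mathrm{OPT}}n\ge\sum_\tau\pi_\tau f_{a_\tau}(I_\tau)-\epsilon\qquad\text{from}\qquad\frac{\mathrm{OPT}}n\le\sum_\tau\pi_\tau\tilde f_{a_\tau}(I_\tau)+\epsilon .$$
*This holds for instances with pool $H$ whose population is the distribution of $a_\tau$, with all $p^i_{uv}\in\{0,1\}$, and for any choice of the bounds $k_u\ge1$.*

*Proof.* We first price the items so that moving budget between them does not help. For $b\in\mathbb R_{\ge0}^H$, let $\Psi(b)$ be the expected value of $f_{a_\tau}$ when $\tau$ is drawn from $\pi$ and each $i\in I_\tau$ is kept independently with probability $1-e^{-b_i}$. By (2),
$$\Psi(b)=1-\mathbb E_{\tau,J}\big[\mathbf 1\{a_\tau\notin J\}\,e^{-b((I_\tau)_J)}\big].$$
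So $\Psi$ is smooth, concave and nondecreasing, and $\Psi(\mathbf 1)=\sum_\tau\pi_\tau\tilde f_{a_\tau}(I_\tau)$.

Fix a small $\eta>0$ and let $w=\nabla\Psi(\mathbf 1)$. Choose rationals $w_i'\in(w_i,w_i+\eta]$, and positive integers $\nu_i$ proportional to them. If $\sum_i\nu_ib_i\le\sum_i\nu_i$, then $w\cdot b\le w'\cdot b\le w'\cdot\mathbf 1$, and so
$$\Psi(b)\le\Psi(\mathbf 1)+w\cdot(b-\mathbf 1)\le\Psi(\mathbf 1)+h\eta. \tag{8}$$

Given $(U,\mathcal S,k_0)$ from Lemma 4, let $U_i=[\nu_i]\times U$ and $k=k_0\sum_i\nu_i$. We build the following graph.

- There is a *source* $(i,j,S)$ for each $i\in H$, $j\in[\nu_i]$ and $S\in\mathcal S$.
- For each type $\tau$ and each tuple $o\in\prod_iU_i$ there are $Z\pi_\tau$ *readers* with leaning $a_\tau$. Here $Z$ is a multiple of the denominators of the $\pi_\tau$.
- Source $(i,j,S)$ has an edge to each reader of $(\tau,o)$ if $i\in I_\tau$ and $o_i\in\{j\}\times S$. This edge has probability $1$ for item $i$ and $0$ for all other items.

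Add $O(1)$ isolated users so that the non-readers, too, can be given leanings in exactly the required proportions. Take $Z$ large enough that both $k$ and the number of non-readers are at most $\eta n$. The size is polynomial, since $h$ and the $\nu_i$ are constants.

In the Yes case, assign item $i$ to the source $(i,j,S)$ for all $i$, all $j$ and all $S$ in the cover. This is feasible, and every reader of type $\tau$ receives exactly $I_\tau$. So $\mathrm{OPT}/n\ge\sum_\tau\pi_\tau f_{a_\tau}(I_\tau)-\eta$.

In the No case, consider any feasible assignment. Let $s_{ij}$ be the number of sources $(i,j,S)$ that are assigned item $i$, and put $b_i=\sum_js_{ij}/(k_0\nu_i)$. Then $\sum_i\nu_ib_i\le\sum_i\nu_i$. By Jensen's inequality, these sources cover at most a fraction $1-e^{-b_i}+\eta$ of $U_i$.

For a uniformly random reader, the type and the coordinates $o_i$ are independent. Ignore for the moment the items assigned directly to readers. By monotonicity and an item-by-item coupling, the average reader then scores at most $\Psi(b)+h\eta$. Readers have no outgoing edges, so the seeded readers and the non-readers add at most $2\eta n$ in total. With (8) we obtain $\mathrm{OPT}/n\le\Psi(\mathbf 1)+(2h+2)\eta$. Choose $\eta\le\epsilon/(2h+2)$. ∎

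The matching algorithm is given in Section 5, where we prove the following.

**Theorem 2.** *Let $\epsilon,\delta\in(0,1/2)$ and $L=\epsilon^{-1}\ln(1/\epsilon)$. There is an algorithm that returns a feasible assignment $A$ such that, with probability at least $1-\delta$,*
$$F(A)\ge\tilde F(A^*)-\epsilon\,(\mathrm{OPT}-F(\emptyset)).$$
*It uses time $O\big((h(n+m)L+kh^2L^2)\,\epsilon^{-2}\log^2(N/\delta)\big)$ and space $O\big(h(n+m)+k\epsilon^{-1}\log(1/\delta)\big)$.*

Together these give our main result.

**Theorem 3.** *On every instance, each of the following guarantees holds for the algorithm of Theorem 2 with probability at least $1-\delta$.*

1. *$D(A)\le\big(\psi(D^*/D_0)+\epsilon\big)D_0$.*
2. *$F(A)\ge(\alpha(\rho)-\epsilon)\,\mathrm{OPT}$.*
3. *$D(A)\le(\kappa+\epsilon)D^*$, if the algorithm is run with accuracy $\epsilon/(h+2)$.*

*All three are optimal for every fixed population. That is, for all fixed $\mu\in(0,1)$ and $\epsilon>0$, it is NP-hard to distinguish $D^*\le\mu D_0$ from $D^*\ge(\psi(\mu)-\epsilon)D_0$. It is also NP-hard to approximate $\mathrm{OPT}$ within $\alpha(\rho)+\epsilon$, or $D^*$ within $\kappa-\epsilon$.*

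*Proof.* Theorem 2 and Lemma 1 give, for all $\alpha\ge0$ at once,
$$D(A)\le\alpha D^*+M(\alpha)D_0+\epsilon(\mathrm{OPT}-F(\emptyset)).$$
Since $\mathrm{OPT}-F(\emptyset)\le D_0$, taking the infimum over $\alpha$ proves part 1. Taking $\alpha=\alpha(\rho)$ and using (7) proves part 2. Each user has at most $h+2$ gaps, so $D^*\ge n/(h+2)$ by the Cauchy–Schwarz inequality. Taking $\alpha=\kappa$ now proves part 3.

For hardness, fix a population, $\mu$ and $\epsilon$. By Lemma 3 and continuity, there is a finitely supported distribution of gap vectors, with rational entries and weights, such that $\mathbb E\|r\|_2^2<\mu$ and $\mathbb E\,Q(r)>\psi(\mu)-\epsilon$. For each leaning $a$ in the population and each $r$ in the support, create a set $I_{a,r}$ of items that cuts both $[-1,a]$ and $[a,1]$ in the proportions $r$.

Apply Theorem 1 to the types $(a,I_{a,r})$, with $a$ and $r$ independent. By (4), the two sums in that theorem are
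$$1-\frac{D_0}n\,\mathbb E\|r\|_2^2\qquad\text{and}\qquad1-\frac{D_0}n\,\mathbb E\,Q(r).$$
Since $D_0/n\ge1/2$, a small enough error in Theorem 1 gives the first hardness claim.

Next let $\alpha=\alpha(\rho)\ge1-q$, and choose a maximizer $r$ for $M(\alpha)$ with $\mu:=\|r\|_2^2<1$. For $\alpha=1-q$ the vector $(\frac12,\frac12)$ serves. For larger $\alpha$ any maximizer serves, because $M(\alpha)>1-\alpha$. By Lemma 3, $\psi(\mu)\ge Q(r)=\alpha\mu+M(\alpha)$. By (7), for every $\epsilon'>0$ it is thus NP-hard to distinguish
$$\mathrm{OPT}\ge n-\mu D_0\qquad\text{from}\qquad\mathrm{OPT}\le\alpha(n-\mu D_0)+\epsilon'n.$$
As $n-\mu D_0\ge(1-\mu)n$, the second claim follows.

Finally, uniform gap vectors give $d\,\psi(1/d)\ge\mathbf 1^\top Q_d\mathbf 1/d\to\kappa$. Taking $\mu=1/d$ for large $d$ proves the third claim. ∎

The same algorithm remains optimal when the pool of items is fixed as well.

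**Corollary 1.** *Fix a population $\pi$ and a pool $H$ with rational leanings, and suppose that $F$ is not identically zero. Let*
$$\beta=\min\frac{\sum_a\pi_a\tilde f_a(I_a)}{\sum_a\pi_af_a(I_a)},$$
*where the minimum is over choices of sets $I_a\subseteq H$ with positive denominator. On these instances the algorithm achieves $\beta-\epsilon$, and achieving $\beta+\epsilon$ is NP-hard.*

*Proof.* We have $\tilde F(A^*)-\beta\,\mathrm{OPT}\ge n\sum_a\pi_a\min_I\big(\tilde f_a(I)-\beta f_a(I)\big)\ge0$, so Theorem 2 gives the ratio. For hardness, apply Theorem 1 to a choice of sets attaining $\beta$. ∎

## 5 Scalable approximation algorithms

We now prove Theorem 2. It suffices to take $\epsilon\le1/100$ and to obtain error $14\epsilon$ in place of $\epsilon$.

### 5.1 Reverse interval sets

Draw a uniform user $v$ and an interval $J$ as in Section 4.1. Let $W/n$ be the probability that $\ell(v)\notin J$ and $H_J\ne\emptyset$. If $W=0$, then $F$ is constant and we return $\emptyset$. Otherwise, condition on this event and draw a possible world. The *reverse interval set* (RI-set) is
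$$R=\{(u,i): i\in H_J,\ u\text{ has a path to }v\text{ that is live for }i\}.$$
It is never empty. Define
$$\gamma(A)=\Pr[A\cap R\ne\emptyset],\qquad P(x)=\mathbb E\big[1-e^{-x(R)}\big].$$
Let $\gamma^*=\gamma(A^*)$, and let $x^*$ be the indicator vector of $A^*$. Then $(1-q)\gamma^*\le P(x^*)\le\gamma^*$.

**Lemma 5.** *For every $A$ we have $F(A)=F(\emptyset)+W\gamma(A)$. Moreover, $\tilde F(A^*)\le F(\emptyset)+WP(x^*)$.*

*Proof.* The items that occur in $A\cap R$ are exactly those of $I_v(A)_J$. The identity therefore follows from (2). The inequality follows from (3) and $x^*(R)\ge|I_v(A^*)_J|$. ∎

The constraints are described by *blocks* $B\subseteq\mathcal E$ with capacities $k_B$. The blocks are the singletons with capacity $1$, the sets $\{u\}\times H$ with capacity $k_u$, and $\mathcal E$ with capacity $k$. Let $\mathcal X$ be the set of vectors $x\ge0$ with $x(B)\le k_B$ for every block $B$.

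Let $c_u$ be one plus the total degree of $u$, and let $C=\sum_uc_u=n+2m$. Write $c(R)=\sum_{(u,i)\in R}c_u$. We reserve an $\epsilon$ fraction of the solution for the point $z\in\mathcal X$ given by
$$z_{(u,i)}=\frac1h\min\Big\{1,\frac{kc_u}C\Big\}.$$
Call $R$ *large* if $z(R)>L$. The reserve nearly covers a large set, so such a set need not be listed.

**Lemma 6.** *After $O(hC\log 2N)$ preprocessing, an RI-set can be listed in time $O(c(R)\log2N)$. Alternatively, it can be either listed or reported as large in time*
$$O\big((hC/k+h^2L)\min\{z(R),L\}\log2N\big).$$

*Proof.* Sort the items by leaning. Given $v$ and the first item of $H_J$, the admissible pairs of left and right endpoints of $J$ form a rectangle. A table of prefix sums of these $N$ areas lets us draw $(v,J)$ by binary search.

For each pair $(u,i)$, list separately its incoming edges of probability $1$, and store prefix sums of $-\ln(1-p)$ over the others. One exponential random variable and one binary search then produce the next live incoming edge, or show that none remains. Search backwards from the pairs $(v,i)$ with $i\in H_J$, discovering one pair at a time. This proves the first bound.

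For the second, stop as soon as the discovered set $S$ has $z(S)>L$. Then $z(S)\le2\min\{z(R),L\}$. The number of steps is linear in $|S|$ plus the number of live edges inside $S$.

Call $(u,i)$ *light* if $kc_u\le C$. The light pairs of $S$ and their incident edges number at most the sum of their values $c_u$, which is at most $(hC/k)z(S)$. There are at most $hz(S)$ other pairs in $S$, with at most $h^2z(S)^2$ edges among them. ∎

### 5.2 Multiplicative Diversity Exposure Maximization

Define the concave functions
$$\varphi_R(x)=\begin{cases}1,&R\text{ large},\\ 1-e^{-x(R)-\epsilon z(R)},&\text{otherwise},\end{cases}\qquad\qquad\varphi(x)=\mathbb E\,\varphi_R(x),$$
and the parameters
$$\Lambda=\frac{k\ln(8N/\delta)}{\epsilon^2},\qquad K=\Big\lceil\frac{\ln(8/\delta)}\epsilon\Big\rceil,\qquad\Lambda'=\Big\lceil\frac{6\ln(8K/\delta)}{\epsilon^2}\Big\rceil.$$

**Algorithm 1 (MDEM).**

1. *Ascent.* Set every coordinate of $x$ to $1/N$. For $t=1,2,\dots$, let $x_t$ be the current vector and do the following.
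   - Draw a fresh RI-set $R_t$, stopping early if it is large. Put $b_t=1-\varphi_{R_t}(x_t)$.
   - If $R_t$ is not large, multiply $x_\sigma$ by $1+\epsilon b_t$ for each $\sigma\in R_t$.
   - Visit the blocks whose mass has increased: first singletons, then users, then $\mathcal E$. If $x(B)>(1+\epsilon)k_B$, *repair* $B$ by multiplying its coordinates by $k_B/x(B)$.
   - If $\sum_{s\le t}\varphi_{R_s}(x_s)\ge\Lambda$, set $T=t$ and end the ascent.
2. *Rounding.* Let $\bar x=\frac1T\sum_{t\le T}x_t$ and $y=\frac{1-\epsilon}{1+\epsilon}\bar x+\epsilon z$. Round $y$ independently $K$ times, using Lemma 10.
3. *Selection.* Draw complete RI-sets until one of the $K$ candidates has intersected $\Lambda'$ of them. Return that candidate.

Repairs only decrease coordinates, so $x_t\in(1+\epsilon)\mathcal X$ for all $t$. Hence $y\in\mathcal X$.

**Lemma 7.** *The ascent always ends within time $O\big((hC/k+h^2L)L\Lambda\log2N\big)$.*

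*Proof.* We have $1-e^{-\epsilon L}=1-\epsilon$. By concavity, $\varphi_R(x)\ge\min\{z(R),L\}/(2L)$ for every $x\ge0$. Since $R$ is nonempty and $z$ is positive, $T$ is bounded. Also $\sum_{t\le T}\varphi_{R_t}(x_t)\le\Lambda+1$, so Lemma 6 bounds the cost of all draws and multiplications as claimed.

Step $t$ adds mass $\epsilon b_tx_t(R_t)\le\epsilon\varphi_{R_t}(x_t)$, because $se^{-s}\le1-e^{-s}$. The initial and added mass thus total $O(\epsilon\Lambda)$. A repair of $B$ removes at least $\epsilon k_B$. So there are $O(\Lambda)$ repairs, of which $O(\Lambda/k)$ concern $\mathcal E$. With the block sums maintained, they cost $O(\Lambda(h+N/k))$, which is within the bound.

Finally, $\bar x$ can be maintained at constant cost per coordinate change, by recording when each coordinate last changed. ∎

**Lemma 8.** *Let $x^\circ=x^*/(1+\epsilon)$. In every run, $\sum_{t\le T}\varphi_{R_t}(x^\circ)\le(1+2\epsilon)\Lambda$.*

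*Proof.* Consider the potential
$$\Phi(x)=x(\mathcal E)-\sum_{\sigma\in A^*}\ln x_\sigma\ \ge\ 0.$$
Initially $\Phi\le1+k\ln N\le\epsilon^2\Lambda$. A repair of a block with $x(B)=sk_B$ changes $\Phi$ by
$$(1-s)k_B+|A^*\cap B|\ln s\le k_B(1-s+\ln s)\le0.$$
Since $\ln(1+\epsilon b_t)\ge\epsilon b_t/(1+\epsilon)$, the multiplication in step $t$ changes $\Phi$ by at most $\epsilon b_t\big(x_t(R_t)-x^\circ(R_t)\big)$.

The gradient of $\varphi_{R_t}$ at $x_t$ is $b_t$ times the indicator vector of $R_t$. By concavity and telescoping,
$$\sum_{t\le T}\big(\varphi_{R_t}(x^\circ)-\varphi_{R_t}(x_t)\big)\le\sum_{t\le T}b_t\big(x^\circ(R_t)-x_t(R_t)\big)\le\epsilon\Lambda.$$
The claim follows from $\sum_{t\le T}\varphi_{R_t}(x_t)\le\Lambda+1\le(1+\epsilon)\Lambda$. ∎

### 5.3 Determining the sample size

The stopping rule draws enough samples without any estimate of $\mathrm{OPT}$.

**Lemma 9.** *With probability at least $1-\delta/4$, we have $P(y)\ge(1-9\epsilon)P(x^*)$.*

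*Proof.* Let $X_t\in[0,1]$ be adapted random variables with conditional means $m_t$, and let $\theta$ be real. By convexity, the conditional mean of $e^{\theta X_t}$ is at most $\exp((e^\theta-1)m_t)$. So $\exp\big(\theta\sum X_t-(e^\theta-1)\sum m_t\big)$ is a supermartingale. By optional stopping at the bounded time $T$ and Markov's inequality, with probability at least $1-\delta/8$,
$$\theta\sum_{t\le T}X_t-(e^\theta-1)\sum_{t\le T}m_t\le\ln(8/\delta)\le\epsilon^2\Lambda.$$

Apply this first with $\theta=\epsilon$ and $X_t=\varphi_{R_t}(x_t)$, and then with $\theta=-\epsilon$ and $X_t=\varphi_{R_t}(x^\circ)$. Using $e^\theta-1\le\theta+\theta^2$ and Lemma 8, we get
$$(1+\epsilon)\sum_{t\le T}\varphi(x_t)\ge(1-\epsilon)\Lambda,\qquad(1-\epsilon)\,T\varphi(x^\circ)\le(1+3\epsilon)\Lambda.$$
Both $\varphi$ and $P$ are concave, $\varphi\ge P$, and $P(0)=0$. Hence
$$\varphi(\bar x)\ge(1-6\epsilon)\varphi(x^\circ)\ge(1-6\epsilon)P(x^\circ)\ge(1-7\epsilon)P(x^*).$$

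If $R$ is large, then $1-e^{-y(R)}\ge1-e^{-\epsilon L}=1-\epsilon$. Otherwise, $y\ge(1-2\epsilon)(\bar x+\epsilon z)$ and concavity give $1-e^{-y(R)}\ge(1-2\epsilon)\varphi_R(\bar x)$. So $P(y)\ge(1-2\epsilon)\varphi(\bar x)$. ∎

### 5.4 Rounding and selection

The next lemma is standard dependent rounding [16], [17].

**Lemma 10.** *Any $y\in\mathcal X$ can be rounded in time $O(N)$ to a random feasible assignment $A$ with $\mathbb E\,\gamma(A)\ge P(y)$.*

*Proof.* A step takes two fractional coordinates and moves mass between them until one is integral. The direction is chosen at random so that the expected change is zero. Apply such steps within each user until that user has at most one fractional coordinate. Then apply them to the remaining fractional coordinates. If one coordinate is left, round it up with probability equal to its value.

Every block $B$ ends with at most $\lceil y(B)\rceil\le k_B$ pairs. For fixed $R$, the product $\prod_{\sigma\in R}(1-y_\sigma)$ is concave along every move, so its expectation never increases. Thus $A$ misses $R$ with probability at most $e^{-y(R)}$. ∎

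*Proof of Theorem 2.* Assume the event of Lemma 9. Each candidate has $0\le\gamma(A)\le\gamma^*$ and $\mathbb E\,\gamma(A)\ge P(y)$. It therefore has $\gamma(A)\ge P(y)-\epsilon\gamma^*$ with probability at least $\epsilon$. So, with probability at least $1-\delta/8$, the value $\hat\gamma$ of the best candidate satisfies
$$\hat\gamma\ge P(x^*)-10\epsilon\gamma^*\ge\gamma^*/2.$$

Consider the first $t_0=\lceil(1+2\epsilon)\Lambda'/\hat\gamma\rceil$ draws of the selection phase. The best candidate intersects at least $(1+2\epsilon)\Lambda'\ge\Lambda'/(1-\epsilon)$ of them in expectation. A candidate of value below $(1-4\epsilon)\hat\gamma$ intersects at most $(1-4\epsilon)(1+3\epsilon)\Lambda'\le\Lambda'/(1+\epsilon)$ in expectation.

By Chernoff bounds, the best candidate reaches $\Lambda'$ by time $t_0$ and no such poor candidate does, except with probability $Ke^{-\epsilon^2\Lambda'/6}\le\delta/8$. The returned assignment then has $\gamma(A)\ge P(x^*)-14\epsilon\gamma^*$. By Lemma 5,
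$$F(A)\ge\tilde F(A^*)-14\epsilon\,(\mathrm{OPT}-F(\emptyset)).$$

It remains to bound the cost of selection. Singletons are feasible, so $\Pr[\sigma\in R]\le\gamma^*$ for every pair $\sigma$. Hence $c(R)/(hC)$ lies in $[0,1]$ and has mean at most $\gamma^*$. Since $t_0\gamma^*\le3\Lambda'$, the values $c(R)$ of the first $t_0$ draws sum to at most $6hC\Lambda'$, except with probability $e^{-\Lambda'}\le\delta/8$.

Store for each pair the list of candidates that contain it. Rounding and selection then take time
$$O\big(KN+hC\Lambda'(K+\log2N)\big)=O\big(hCL\epsilon^{-2}\log^2(N/\delta)\big).$$
Together with Lemma 7, this gives the stated time. If that time is exceeded, we stop and return $\emptyset$. The failure probabilities sum to less than $\delta$. We store only the preprocessed input, $O(1)$ vectors of length $N$, and the candidates, which gives the space bound. ∎

**Bit complexity.** On rational inputs, the guarantee of Theorem 2 is also attainable in randomized polynomial time on a Turing machine. RI-sets can be sampled there with exponentially small error, and $\gamma^*\ge1/N$ because $R\neq\emptyset$. By Hoeffding's inequality, polynomially many samples estimate $P(x^*)$ and all $2^N$ values $\gamma(A)$ within $\epsilon/N$. Maximize the empirical version of $P$ over $\mathcal X$ to accuracy $\epsilon/N$ by convex programming. Then round as in Lemma 10, always taking the direction with the smaller empirical mean of $\prod_{\sigma\in R}(1-y_\sigma)$. The result has $\gamma(A)\ge P(x^*)-3\epsilon\gamma^*$.

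## 6 Numerical comparison

Table 1 evaluates the worst-case ratios for $F$ at several values of $\rho$, including five reported for the datasets of [1]. The entries omit $\epsilon$ and are rounded down. They are proved bounds; we have not run experiments.

**Table 1.** Approximation ratios.

| Population | $\rho$ | Matakos et al. [1] | Implied by (1) | $\alpha(\rho)$, optimal |
|---|---|---|---|---|
| All users neutral | 0 | 0.5 | 0.816 | **0.876** |
| DBLP:CPap | 0.28 | 0.5 | 0.764 | **0.826** |
| Twitt:XL | 0.39 | 0.5 | 0.744 | **0.804** |
| Twitt:Follow | 0.52 | 0.5 | 0.720 | **0.774** |
| G:US-elect | 0.75 | 0.5 | 0.678 | **0.713** |
| G:IPhone | 0.90 | 0.5 | 0.650 | **0.667** |
| All users extreme | 1 | 0.5 | 0.632 | **0.632** |

## 7 Conclusions

We have settled the approximability of diversity exposure maximization. An efficient algorithm can match an optimal assignment in which every exposure is lost with probability $1/e$, and doing better is NP-hard. Because nearby viewpoints substitute for one another, this loss costs less than general submodular bounds suggest.

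Two questions remain. Our hard instances use probabilities that depend strongly on the item, so better ratios may be possible when all items spread alike. It would also be useful to remove the term $kh^2$ from the running time and to recover the $\epsilon^{-2}$ dependence of [1].
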